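# The Memory Cost of Self-Repellence: An Exact Variance Law for Non-Markovian Samplers in General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-repellent samplers can drive the asymptotic variance of every test function toward zero, but they keep a counter for each state. Score-Repellent Monte Carlo keeps only $d$ numbers and leaves a variance floor. We determine exactly how much variance a given memory can remove. Consider any history-dependent sampler that behaves like its base Markov chain over windows of $\ell_n\to\infty$ steps and stores on average $\frac{\beta}{2}\log_2\ell_n$ bits. We prove that its relative variance reductions, summed over any family of test functions uncorrelated under the base chain, total at most $\beta$. The bound is exact. For uniformly ergodic chains and bounded test functions with base covariance $\Sigma_0$, a covariance $0\preceq\Sigma\preceq\Sigma_0$ is attainable if and only if $\operatorname{tr}(I-\Sigma_0^{-1}\Sigma)\le\beta$. Constant memory therefore cannot give near-zero variance for all test functions within this class. We also show that leaving the class removes the barrier. On an unknown $N$-vertex graph with relaxation time $\tau$, a local sampler with polylogarithmic memory achieves total variation error $\tilde O(N\tau/n)$ in $n$ steps.

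## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation by averaging along a trajectory. A Markov chain does not know which regions it has oversampled, so it cannot correct the resulting error. A sampler with memory can.

On finite spaces this idea is very effective. Self-Repellent Random Walks (SRRW; Doshi et al., 2023) and History-Driven Targets (HDT; Hu et al., 2025) tilt a base chain against its visit counts. At repellence strength $\alpha$, every test function has asymptotic variance $O(1/\alpha)$. The true self-avoiding walk of Ding and Anantharam (2026) reaches error $O(\sqrt{\log n}/n)$. All three store a counter for each state or edge.

Hu et al. (2026a) asked whether the benefits of SRRW and HDT can be kept with constant memory, in both continuous and discrete spaces. Their Score-Repellent Monte Carlo (SRMC) stores a $d$-dimensional average of scores. The variance of that average is $O(1/\alpha)$, but the variance of a general test function need not vanish. The geometry-aware version of Hu et al. (2026b) has the same floor as score control variates (Assaraf and Caffarel, 1999). These results concern particular recursions. They leave open whether a cache, a sketch or a learned summary could do much better.

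This leads to the question we answer:

*How much variance can a history-dependent sampler remove with a given memory, if it may encode its history in any way?*

Our contributions are as follows.

- We prove an exact memory–variance law (Theorem 3.2). The lower bound holds in general state spaces for every sampler that is locally indistinguishable from its base chain. It needs neither reversibility nor any regularity of the memory update.
- We deduce that, in this class, the total variance reduction of SRMC has the optimal order. SRRW uses the least possible memory as $\alpha\to\infty$, including the leading constant (Section 4).
- We construct a normalization-free sampler outside the class. On finite graphs it has error $\tilde O(1/n)$ for all test functions at once, with polylogarithmic memory (Theorem 3.4).

The closest precedent for the lower bound is the coin problem in data streams. Braverman, Garg and Woodruff (2020) showed that approximating a sum of $n$ independent coin flips takes $\Omega(\log n)$ bits, and they proved a direct-sum theorem; see also Braverman et al. (2024). We borrow their idea of adding up what the memory knows about inputs of different ages. In our setting the inputs are dependent, the algorithm controls them, and the trade-off is found exactly. For the construction, the closest problem is listing a set from random samples. There the standard methods either store the set or allow repetitions (Capelli and Strozecki, 2019).

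## 2 Samplers with Memory

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$, and let $P$ be a base kernel that leaves $\pi$ invariant. We write $\|\cdot\|$ for total variation distance, $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural unless marked otherwise.

**Algorithm 1 (Sampler with memory).** Start from a state $X_0$ and a memory $M_0$. For $t=0,\dots,n-1$:

1. Draw $X_{t+1}\sim Q_t(X_t,M_t;\cdot)$.
2. Draw $M_{t+1}\sim \Phi_t(X_t,M_t,X_{t+1};\cdot)$.

For $f:\mathcal X\to\mathbb R^k$, estimate $\mu=\pi(f)$ by $\hat\mu_n=\frac1n\sum_{t=1}^nf(X_t)$.

The initial law and the kernels $Q_t,\Phi_t$ may depend on $n,\pi,P$ and $f$. Thus the clock, the current state and all computation are free. The memory takes countably many values, since one exact real register could encode the whole past. We charge its average entropy
$$b_n=\frac1n\sum_{t=1}^nH(M_t).$$
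A sampler that stores at most $B$ bits has $b_n\le B\log2$.

**Variance gain.** Let $\Sigma_0\succ0$ and $\Sigma$ be the asymptotic covariances of $\hat\mu_n$ under the base chain and under the sampler. If $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $\Sigma_0^{-1}\Sigma$, define
$$G(\Sigma)=\sum_{j=1}^k(1-\lambda_j)_+ .$$
Removing all the variance in one direction gives gain $1$, as does halving it in two directions.

## 3 Theoretical Analysis

**Assumption 1 (Base chain).** For $\pi$-almost every $x$, $\|P^u(x,\cdot)-\pi\|\to0$ as $u\to\infty$. Under the stationary base chain, $\sqrt n(\hat\mu_n-\mu)\Rightarrow\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$.

Let $\mathbb P_x^{\ell}$ denote the law of the first $\ell$ steps of the base chain from $x$.

**Assumption 2 (Local agreement with the base chain).** There are integers $\ell=\ell_n\to\infty$ with $\ell_n=o(n)$ such that, for $s$ uniform on $\{0,\dots,n-\ell\}$ and independent of the sampler,
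$$\mathbb E\big\|\operatorname{Law}(X_{s+1},\dots,X_{s+\ell}\mid s,X_s,M_s)-\mathbb P^{\ell}_{X_s}\big\|\to0,\tag{1}$$
$$\|\operatorname{Law}(X_s)-\pi\|\to0.\tag{2}$$

Assumption 2 describes the design shared by SRRW, HDT and SRMC: the tilt fades, and its effect builds up only over long times. A permanent modification, such as momentum, can be included in $P$ by enlarging the state. We measure memory by the *memory rate*
$$\beta=\limsup_{n\to\infty}\frac{2b_n}{\log\ell_n}.$$
One unit of $\beta$ corresponds to one counter of range $\sqrt{\ell_n}$.

The next lemma makes Assumption 2 easy to check. The *shadow process* starts from $(X_s,M_s)$, moves by $P$, and updates its memory by $\Phi_t$.

**Lemma 3.1 (Sufficient conditions).** Let $\Delta_t$ be $\|Q_t-P\|$ or $\mathrm{KL}(Q_t\,\|\,P)$, with both kernels evaluated at the current state and memory.

(a) If $\sum_{t=s}^{s+\ell-1}\Delta_t\to0$ in probability, then (1) holds. It also holds if this convergence takes place along the shadow process with $\Delta_t=\mathrm{KL}(P\,\|\,Q_t)$.

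(b) Suppose (1) holds, $\|P^u(x,\cdot)-\pi\|\le V(x)\epsilon_u$ with $\epsilon_u\to0$, and $V(X_s)$ is tight. Then (2) holds.

We now state the main theorem.

**Theorem 3.2 (Memory–variance law).**

(i) Under Assumptions 1 and 2, suppose that $\sqrt n(\hat\mu_n-\mu)$ converges in law along a subsequence to a vector with finite second-moment matrix $\Sigma$. Then
$$G(\Sigma)\le\beta.\tag{3}$$
Whether or not such a limit exists,
$$\liminf_{n\to\infty}\;n\,\mathbb E\big|\Sigma_0^{-1/2}(\hat\mu_n-\mu)\big|^2\ge(k-\beta)_+.\tag{4}$$

(ii) Let $P$ be uniformly ergodic and let $f$ be bounded, with $\Sigma_0\succ0$. Fix any $\ell_n\to\infty$ with $\ell_n=o(n)$, and any $0\preceq\Sigma\preceq\Sigma_0$. Some sampler satisfies Assumption 2, has memory rate $\beta=G(\Sigma)$, and obeys $\sqrt n(\hat\mu_n-\mu)\Rightarrow\mathcal N(0,\Sigma)$ with convergence of second moments. In particular, (3) and (4) are attained.

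The proofs are in Appendices B.1–B.3. The idea of (i) is as follows. The expected future error is a function of the current state and memory. Adding it to the past error gives a martingale. If this martingale fluctuates less than the base chain, then the memory must track the recent fluctuations. Quantitatively, it holds at least $G/(2i)$ nats about the $i$-th most recent block of samples, given everything before that block. Summing over ages up to $\ell_n$ gives $\frac G2\log\ell_n$.

The sampler in (ii) uses $\mu$ and the solution of a Poisson equation. Its purpose is to show that the bound is exact.

**Corollary 3.3.** In the setting of Theorem 3.2(i), if $\Sigma\preceq(1-\varepsilon)\Sigma_0$ with $\varepsilon>0$, then $k\le\beta/\varepsilon$. If $b_n=o(\log\ell_n)$, then $\Sigma\succeq\Sigma_0$.

Both claims follow directly from (3). A bounded number of bits thus improves no test function. A finite memory rate cannot improve an infinite-dimensional space of test functions by any common factor.

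**Leaving the base chain in discrete spaces.** Assumption 2 is essential. Let $\mathcal X\subseteq\{0,1\}^d$ be an unknown set of $N\ge4$ states, and let $\pi\propto w$ for integer weights $1\le w(x)\le2^d$. Let $q$ be a symmetric stochastic matrix on $\mathcal X$ with entries in $2^{-d}\mathbb Z$ and spectral gap at least $1/\tau$, where $1\le\tau\le2^d$. For a graph whose labels, weights and transition probabilities have $O(\log N)$ bits, we can take $d=O(\log N)$.

A *local sampler* is given $d,N,\tau,n$ and one state. At a state $x$ it can read $w(x)$ and scan the pairs $(y,q(x,y))$ with $q(x,y)>0$. It then stays at $x$ or moves to one such $y$. Every step counts toward the empirical measure $\hat\pi_n=\frac1n\sum_{t=1}^n\delta_{X_t}$.

**Theorem 3.4 (All test functions with polylogarithmic memory).** There is a local sampler that uses $\operatorname{poly}(d)+O(\log n)$ bits and, for every $n\ge2$, satisfies
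$$\|\hat\pi_n-\pi\|\le\frac{N\tau\operatorname{poly}(d)\log^2n}{n}$$
with probability at least $1-n^{-2}$. Each step scans at most one neighbor list, with $\operatorname{poly}(d,\log n)$ operations per entry.

This sampler has zero asymptotic variance for every test function. When $\tau\le\operatorname{poly}(d)$, its error is optimal up to a factor $\operatorname{poly}(d,\log n)$. Indeed, if $\pi$ is uniform and $n/N\in\mathbb Z+\frac12$, every $n$-point sample has error at least $N/(4n)$.

Seeking the states in order of their labels would also use little memory, but it takes $N$ separate searches. Our construction lists each state exactly once in a nearly linear number of steps. It replaces the table of visits by a locally computable permutation with few cycles. Appendix A gives the algorithm and Appendix B.4 the proof.

## 4 Consequences for Existing Samplers

### 4.1 Continuous State Spaces

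Consider a sampler with $X_{t+1}\sim P_{\theta_t}(X_t,\cdot)$ and
$$\theta_{t+1}=\theta_t+\gamma_{t+1}(h(X_{t+1})-\theta_t),\qquad\gamma_t=(t+1)^{-\rho},\quad\rho\in(\tfrac12,1],$$
up to rounding errors $O(\gamma_t)$. SRMC takes $h$ to be the score. Assume the following conditions, which are of the kind used in its analysis:

- $t^{\rho/2}\theta_t$ is tight, and $\mathbb E[V(X_t)+|h(X_t)|]$ is bounded, uniformly in $t$ and $n$.
- $\|P_\theta(x,\cdot)-P(x,\cdot)\|\le|\theta|V(x)$, with $V$ as in Lemma 3.1(b).

On a random window, $\sup|\theta_t|=O_P(n^{-\rho/2}+\ell n^{-\rho})$. Hence $\sum\Delta_t=O_P(\ell n^{-\rho/2}+\ell^2n^{-\rho})$, and Lemma 3.1 applies to every $\ell_n=o(n^{\rho/2})$ tending to infinity.

Any sampler with these windows and $d$ words of $c\log_2n$ bits therefore has $G\le4cd/\rho$, whatever it stores. For comparison, take independent surrogate sampling, $\rho=1$ and $f$ equal to the score. The covariance formula of Hu et al. (2026a) gives
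$$G=\sum_{j=1}^d\frac{2\alpha\nu_j}{1+2\alpha\nu_j}\longrightarrow d\qquad(\alpha\to\infty),$$
where $\nu_j>0$ are the eigenvalues of the score covariance. A different summary of this size can improve different directions, but it can raise the total gain by at most a constant factor.

For example, suppose Assumption 1 holds for the $d(d+3)/2$ first and second moments. Halving their covariance requires $\beta\ge d(d+3)/4$. With $O(d)$ words, only an $O(1/d)$ fraction of their error in (4) can be removed.

### 4.2 Discrete State Spaces

Let $P$ be reversible and ergodic on $N$ states, and let $f$ be a basis of the $N-1$ centered functions. HDT has $\Sigma=\Sigma_0/(1+2\alpha)$ (Hu et al., 2025). Matching it under Assumption 2 requires
$$\beta\ge(N-1)\frac{2\alpha}{1+2\alpha}.$$
On $\{0,1\}^d$ this is exponential in $d$. Any cache or sketch of $m$ words that satisfies Assumption 2 with polynomial windows has gain $O(m)$.

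SRRW attains the bound in the limit. Its kernel is proportional to $P(x,y)(\hat\pi_t(y)/\pi(y))^{-\alpha}$, with positive initial counts. Whenever the central limit theorem of Doshi et al. (2023) applies, $\sqrt t(\hat\pi_t-\pi)$ is tight. The counts then lie in a box of side $\sqrt t\log t$ with probability $1-o(1)$, so $b_n\le(\frac{N-1}2+o(1))\log n$.

Along the shadow process, $\sup|\hat\pi_t-\pi|=O_P(n^{-1/2})$ over the window, and $\mathrm{KL}(P\|Q_t)=O(|\hat\pi_t-\pi|^2)$. Lemma 3.1 thus applies with $\ell_n=\lfloor n/\log n\rfloor$, which gives $\beta\le N-1$. Since $\Sigma=O(1/\alpha)$,
$$N-1-O(1/\alpha)\le G\le\beta\le N-1.$$

## 5 Concluding Remarks and Future Works

For samplers that fade into their base chain, each unit of variance gain costs exactly $\frac12\log_2\ell_n$ bits. This explains both the floor of SRMC and the counters of SRRW. On finite graphs, a sampler that departs from the base chain can avoid this cost.

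The lower bound is asymptotic and concerns plain averages. It does not address escape from metastable regions. Theorem 3.4 needs a known horizon and is informative only when $n\gg N\tau$. It would be useful to have a finite-$n$ version of Theorem 3.2, and to know the law for tilts that stay large.

## A Algorithmic Implementation

We describe the sampler of Theorem 3.4. Viewing MCMC moves as permutations is an idea of Neal (2012). Shortening the seed of a composed permutation by a space-bounded generator follows Kaplan et al. (2009). We use two published theorems.

- **Caputo et al. (2010).** The interchange process, which swaps the labels at the ends of each edge $e$ at rate $q(e)$, has the same spectral gap as the random walk with rates $q$.
- **Nisan (1992).** For $2\le R\le2^S$, a seed of $O(S\log R)$ bits generates $R$ blocks of $S$ bits, each computable in time $\operatorname{poly}(S)$. Suppose a branching program has at most $2^S$ states per layer and reads one new block per layer. Using these blocks in place of independent ones changes its acceptance probability by at most $2^{-S}$.

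**Local permutations.** Put $r=2d+1$, and let $\kappa$ be the largest power of two not exceeding $1/(2r+4)$. In one *round*, mark each edge $e=\{x,y\}$, $x\ne y$, with probability $\kappa q(e)$. The marks are pairwise independent and come from a random affine map over a binary field, described by $O(d)$ bits. Swap the ends of every marked edge that meets no other marked edge.

A round is an involution of $\mathcal X$. The sampler follows it in two steps: it crosses its marked edge if that edge is unique, and returns if the other end has a second one.

Let $\phi$ be the composition of $R=\lceil2\tau(rd+1)/\kappa\rceil$ rounds, driven by Nisan's generator with a sufficiently large $S=O(d^2)$. Reversing the order of the rounds gives $\phi^{-1}$.

**Splices.** Fix a scale $L\in\{1,2,4,\dots,2^d\}$ and a fresh $\phi$. Independently of $\phi$, select each state with probability $p=1/(16L)$. The selections are $r$-wise independent and come from a random polynomial over a binary field.

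Call $x$ *active* if $x$ is selected and neither $\phi(x)$ nor $\phi^{-1}(x)$ is selected. The transpositions $(x\ \phi(x))$ with $x$ active are disjoint. Their product $\iota$ is a *splice at scale $L$*. Computing $\iota(x)$ requires only $\phi^j(x)$ for $-2\le j\le1$.

Start with $\sigma$ equal to the identity. For $L=1,2,4,\dots,2^d$ in turn, replace $\sigma$ by $\iota\sigma$ for each of $256d$ independent splices at scale $L$. The final $\sigma$ is described by $\operatorname{poly}(d)$ bits. One *evaluation*, meaning a walk from $x$ to $\sigma^{\pm1}(x)$, takes $\tau\operatorname{poly}(d)$ steps.

**Leaders and draws.** The *leader* of a cycle of $\sigma$ is its lexicographically smallest state. We test $x$ by the two-sided search of Fich et al. (1995). For radii $u=1,2,4,\dots$, inspect $\sigma^j(x)$ for $|j|\le u$ and return to $x$. Stop once a smaller state has been seen, or once $\sigma^j(x)=x$ for some $0<j\le u$.

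A *draw* is the endpoint of $\lceil2\tau(d+1)\rceil$ steps of the chain $(I+q)/2$.

**Algorithm 2 (Cycle sampler).** Put $m=\lceil2N\log(5Nn^2)\rceil$, and let $C$ be a large absolute constant. Let $T_0$ be a deterministic bound on the number of steps used below, apart from the holding in step 3. Put $n'=(n-T_0)_+$.

1. Generate $\sigma$, make $m$ draws, test each, and store the distinct leaders found. Abort if there are more than $Cd^2$ leaders or more than $Cmd$ evaluations. After an abort, try again, up to $\lceil\log_2(5n^2)\rceil$ attempts in all.
2. Make $m$ draws. When a stored leader is drawn for the first time, list its cycle. Add up the weights of the listed states to obtain $Z$.
3. Repeat this listing with $m$ new draws. If $x$ is listed and the previously listed states have total weight $W$, hold at $x$ for $\lfloor n'(W+w(x))/Z\rfloor-\lfloor n'W/Z\rfloor$ steps.

The run is cut off at time $n$. If it finishes early or cannot continue, it stays in place.

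## B Technical Details and Proofs for Section 3

### B.1 Proof of Lemma 3.1

(a) Fix $s$ and $(X_s,M_s)$. Let $\mathsf A$ be the law on the window of the process along which the hypothesis is made. Let $\mathsf B$ be the law of the other process, sampler or shadow.

For $\varepsilon\in(0,1)$, let $t_*$ be the first $t$ with $\Delta_s+\dots+\Delta_t>\varepsilon$. Let $\mathsf H$ use the transitions of $\mathsf B$ before $t_*$ and those of $\mathsf A$ from $t_*$ on. Then $\|\mathsf A-\mathsf H\|\le\sqrt\varepsilon$. For total variation this follows by stepwise coupling, and for KL from the chain rule and Pinsker's inequality. Also $\|\mathsf H-\mathsf B\|\le\mathsf H(t_*<s+\ell)$. Hence
$$\|\mathsf A-\mathsf B\|\le\mathsf A(t_*<s+\ell)+2\sqrt\varepsilon.$$
The states of the shadow process have law $\mathbb P^\ell_{X_s}$. Averaging over $(s,X_s,M_s)$, then letting $n\to\infty$ and $\varepsilon\to0$, proves (1).

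(b) By (1), $\|\operatorname{Law}(X_{s+\ell})-\pi\|\le o(1)+\mathbb E\min\{1,V(X_s)\epsilon_\ell\}\to0$. The laws of $s$ and $s+\ell$ differ by $O(\ell/n)$, so (2) follows. ∎

### B.2 Proof of Theorem 3.2(i)

Write $S_t=\sum_{j=1}^tf(X_j)$. It suffices to prove the following claim.

**Claim.** Suppose $\mu=0$, $\Sigma_0=I_k$, and $S_n/\sqrt n\Rightarrow U$ along a subsequence, with $v=\mathbb E|U|^2<k$. Then $\beta\ge k-v$.

To get (3), center and whiten $f$, and project onto the eigenvectors with $\lambda_j<1$. To get (4) when its left side is finite, take a subsequence attaining the lower limit. It is tight, so the claim and Fatou's lemma apply to a further subsequence.

We work along the subsequence in the claim. Put $W_t=(X_t,M_t)$, and let $\mathcal F_t$ be generated by $W_0,\dots,W_t$. Let $T$ be uniform on $\{\ell,\dots,n\}$ and independent of the sampler. For $0\le a\le\ell$, let $\mathcal G_a$ be generated by $T$ and $W_0,\dots,W_{T-a}$.

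The law of $T-a$ is within $O(\ell/n)$ of that of $s$. By Assumption 2 and the Markov property of $W$, uniformly in $a\le\ell$,
$$\|\operatorname{Law}(X_{T-a})-\pi\|\to0,\qquad\mathbb E\big\|\operatorname{Law}(X_{T-a+1},\dots,X_T\mid\mathcal G_a)-\mathbb P^a_{X_{T-a}}\big\|\to0.\tag{5}$$

**Step 1: choose a scale that carries little information.** Put $u=\lceil\log\ell\rceil$. By (5) and Assumption 1, $\mathbb E\|\operatorname{Law}(X_T\mid\mathcal G_u)-\pi\|\to0$. Maximal coupling given $\mathcal G_u$ yields, on an enlarged space, a variable $X^*\sim\pi$ independent of $\mathcal G_u$ with $\mathbb P(X^*\ne X_T)\to0$. Set $Y=(X^*,M_T)$. Then
$$I(Y;\mathcal G_u\mid T)=I(M_T;\mathcal G_u\mid T,X^*)\le H(M_T\mid T)\le(1+o(1))b_n.$$

Fix an integer $K\ge2$, and put $J=\lfloor\log_K(\ell/u)\rfloor\sim\log\ell/\log K$. The chain rule gives
$$\sum_{j=0}^{J-1}I(Y;\mathcal G_{uK^j}\mid\mathcal G_{uK^{j+1}})\le(1+o(1))b_n.$$
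Let $L=uK^j$ correspond to the smallest term. Then $L$ is deterministic, $L\to\infty$ and $KL\le\ell$. A second use of the chain rule gives
$$\sum_{i=2}^KI(Y;\mathcal G_{(i-1)L}\mid\mathcal G_{iL})\le(1+o(1))\frac{b_n\log K}{\log\ell}.\tag{6}$$

**Step 2: block sums are conditionally Gaussian.** For $1\le i\le K$, define
$$B_i=L^{-1/2}\big(S_{T-(i-1)L}-S_{T-iL}\big).$$
Larger indices denote older blocks. Let $\mathcal N=\mathcal N(0,I_k)$, and let $d_{\rm BL}$ be the bounded-Lipschitz metric. For the base chain started at $x$ and any fixed $a$,
$$d_{\rm BL}\big(\operatorname{Law}_x(S_L/\sqrt L),\mathcal N\big)\le\mathbb E_x\min\{2,|S_a|/\sqrt L\}+2\|P^a(x,\cdot)-\pi\|+d_{\rm BL}\big(\operatorname{Law}_\pi(S_{L-a}/\sqrt L),\mathcal N\big).$$
Let $L\to\infty$ and then $a\to\infty$. The left side tends to zero for $\pi$-almost every $x$. With (5), this yields
$$\mathbb E\,d_{\rm BL}\big(\operatorname{Law}(B_i\mid\mathcal G_{iL}),\mathcal N\big)\to0.\tag{7}$$

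**Step 3: construct a martingale.** No moments of $S_n$ are assumed, so we first change the measure slightly. For fixed $\delta>0$, the function $|y|^2e^{-\delta|y|}$ is bounded and continuous. We can therefore choose $\delta_n\downarrow0$ so slowly that the weight $\omega(y)=e^{-\delta_n|y|/\sqrt n}$ satisfies
$$\limsup n^{-1}\mathbb E[|S_n|^2\omega(S_n)]\le v.$$
By tightness, $\omega(S_n)\to1$ in probability. Let $\tilde{\mathbb P}$ have density $\omega(S_n)/\mathbb E\omega(S_n)$. Then
$$\|\tilde{\mathbb P}-\mathbb P\|\to0,\qquad\limsup n^{-1}\tilde{\mathbb E}|S_n|^2\le v.$$
Limits in law are the same under both measures. Under $\tilde{\mathbb P}$, the time $T$ is still uniform and independent of the trajectory.

Let $\nu_t(w,\cdot)$ be the $\mathbb P$-law of $S_n-S_t$ given $W_t=w$, and define
$$z_t(w,c)=\frac{\int y\,\omega(c+y)\,\nu_t(w,dy)}{\int\omega(c+y)\,\nu_t(w,dy)}.$$
By the Markov property, the $\tilde{\mathbb P}$-martingale $\Lambda_t=\tilde{\mathbb E}[S_n\mid\mathcal F_t]$ satisfies
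$$\Lambda_t=S_t+z_t(W_t,S_t).\tag{8}$$
Replacing $c$ by $c'$ multiplies the normalized density in the definition of $z_t$ by a factor between $e^{-2\delta_n|c-c'|/\sqrt n}$ and its reciprocal. Centering the integrand at $z_t(W_t,S_t)$ therefore gives
$$|z_t(W_t,c)-z_t(W_t,S_t)|\le\big(e^{2\delta_n|c-S_t|/\sqrt n}-1\big)\,\tilde{\mathbb E}\big[|S_n-\Lambda_t|\,\big|\,\mathcal F_t\big].\tag{9}$$
The last factor has $\tilde{\mathbb P}$-second moment $O(n)$, uniformly in $t$.

Define
$$C_i=L^{-1/2}\big(\Lambda_{T-(i-1)L}-\Lambda_{T-iL}\big),\qquad D_i=L^{-1/2}\big(z_{T-iL}(W_{T-iL},S_{T-iL})-z_T(Y,S_{T-iL})\big).$$
The variable $D_i$ is determined by $Y$ and $\mathcal G_{iL}$.

We have $Y=W_T$ with probability $1-o(1)$, and $|S_T-S_{T-iL}|=O_P(\sqrt L)$ by (7). Hence the right side of (9), at $t=T$ and $c=S_{T-iL}$, is $O_P(\delta_n\sqrt L)$. By (8),
$$D_i=\sum_{a=1}^i(B_a-C_a)+o_P(1).\tag{10}$$

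**Step 4: pass to the limit.** The increments of $\Lambda$ are orthogonal, and each lies in block $i$ for at most $L$ values of $T$. Thus
$$\tilde{\mathbb E}|C_i|^2\le\frac{\tilde{\mathbb E}|S_n|^2}{n-\ell+1}\le v+o(1).$$
Along a further subsequence, $(B_i,C_i)_{i\le K}$ converges in law to some $(\bar B_i,\bar C_i)_{i\le K}$. The limit has four properties.

- By (7), $\bar B_i\sim\mathcal N$ is independent of the older pairs $(\bar B_a,\bar C_a)_{a>i}$.
- $\bar C_i$ has conditional mean zero given the older pairs. Indeed, $\tilde{\mathbb E}[C_i\,\psi((B_a,C_a)_{a>i})]=0$ for bounded continuous $\psi$, and $C_i$ is uniformly integrable under $\tilde{\mathbb P}$.
- By Fatou's lemma, $\mathbb E|\bar C_i|^2\le v$.
- All pairs have the same law, because shifting $T$ by at most $\ell$ changes its law by $o(1)$.

Put $F_i=\bar B_i-\bar C_i$ and $\bar D_i=\sum_{a\le i}F_a$. Each $F_a$ is orthogonal to all older pairs. Therefore
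$$\mathbb E\langle\bar B_i,\bar D_i\rangle=\mathbb E\langle\bar B_1,F_1\rangle,\qquad\mathbb E|\bar D_i|^2=i\,\mathbb E|F_1|^2.\tag{11}$$

**Step 5: bound the information about each block.** Given $\mathcal G_{iL}$, let $B_i'$ have the conditional law of $B_i$ and be independent of $D_i$. Data processing gives
$$I(Y;\mathcal G_{(i-1)L}\mid\mathcal G_{iL})\ge I(D_i;B_i\mid\mathcal G_{iL})\ge\mathrm{KL}\big(\operatorname{Law}(B_i,D_i)\,\big\|\,\operatorname{Law}(B_i',D_i)\big).$$
By (7) and (10), the two laws converge to $\operatorname{Law}(\bar B_i,\bar D_i)$ and $\mathcal N\otimes\operatorname{Law}(\bar D_i)$. Relative entropy is jointly lower semicontinuous under weak convergence. So the lower limit of the left side is at least $I(\bar B_i;\bar D_i)$.

The function $(x,y)\mapsto\exp\big(\langle x,y\rangle/i-|y|^2/(2i^2)\big)$ has mean one under $\mathcal N\otimes\operatorname{Law}(\bar D_i)$. The Donsker–Varadhan inequality and (11) give
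$$I(\bar B_i;\bar D_i)\ge\frac{2\mathbb E\langle\bar B_1,F_1\rangle-\mathbb E|F_1|^2}{2i}=\frac{\mathbb E|\bar B_1|^2-\mathbb E|\bar C_1|^2}{2i}\ge\frac{k-v}{2i}.$$
Inserting this in (6) yields
$$(k-v)\sum_{i=2}^K\frac1i\le\beta\log K.$$
This holds for every $K$. Letting $K\to\infty$ proves the claim. ∎

### B.3 Proof of Theorem 3.2(ii)

After an affine change of $f$, we may assume $\mu=0$, $\Sigma_0=I$ and $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_j\in[0,1]$. Constants below may depend on $P$ and $f$.

**Step 1: martingale decomposition.** The function $g=\sum_{i\ge0}P^if$ is bounded and solves $g-Pg=f$. Put
$$\xi(x,y)=g(y)-Pg(x),\qquad A(x)=\int\xi(x,y)\xi(x,y)^\top P(x,dy).$$
Along any path, $S_n=\sum_{t=1}^n\xi(X_{t-1},X_t)+O(1)$. Under the base chain the summands are martingale differences, so $\pi(A)=\Sigma_0=I$. By uniform ergodicity, we can fix $r$ such that
$$\bar A(x):=\frac1r\sum_{i=0}^{r-1}P^iA(x)\succeq\tfrac12I\quad\text{for all }x.$$
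Define a tilt size $\eta$ and a grid width $\zeta$ by
$$\eta^{-2}=\ell\min\{\log\ell,\sqrt{n/\ell}\},\qquad\zeta=1/\log\ell.$$
Then $\ell\eta^2\to0$, $n\eta^2\to\infty$ and $\log\frac1{\eta\zeta}\sim\frac12\log\ell$.

**Step 2: the sampler.** Divide time into blocks of $r$ steps. Register $R_j$ starts at zero and is *live* for the first $\lfloor(1-\lambda_j)n/r\rfloor$ blocks, after which it is erased. While live, it adds at each step an unbiased random rounding of $\xi_j(X_{t-1},X_t)$ to an adjacent point of $\zeta\mathbb Z$.

At the start of a block in state $x$, set $e_j=\operatorname{sign}(R_j)$ for live registers and $e_j=0$ for the others. Store an unbiased coordinatewise rounding $\theta\in\mathbb Z^k$ of $\bar A(x)^{-1}e$. Also store an independent, uniformly chosen step of the block. These take $O(1)$ bits.

At the chosen step, move from the current state $x'$ according to
$$\big(1-\eta\langle\theta,\xi(x',y)\rangle\big)P(x',dy),$$
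which is a probability kernel for large $n$. At all other steps use $P$.

Each step has $\mathrm{KL}(Q_t\|P)=O(\eta^2)$, so Lemma 3.1 gives Assumption 2. Let $\Xi$ be the sum of $\xi$ over the block. Only the chosen step contributes to its mean. Conditionally on the past before $\theta$ and that step are drawn,
$$\mathbb E\,\Xi=-\eta\bar A(x)\bar A(x)^{-1}e=-\eta e,\qquad\mathbb E\,\Xi\Xi^\top=r\bar A(x)+O(\eta).\tag{12}$$

**Step 3: size of the registers.** Over one block, a live register changes from $R_j$ to $R_j'$ by a bounded amount with mean $-\eta\operatorname{sign}(R_j)$. Use Taylor's formula and $|\sinh|\ge\cosh-1$. For a small constant $c>0$,
$$\mathbb E[\cosh(c\eta R_j')\mid\text{past}]\le(1-c\eta^2/2)\cosh(c\eta R_j)+c\eta^2.$$
By induction, $\mathbb E\cosh(c\eta R_j)\le2$ at block ends. Hence $\mathbb ER_j^2=O(\eta^{-2})$ at all live times.

An integer-valued variable $V$ has $H(V)\le\log(1+\mathbb E|V|)+O(1)$. Applying this to $R_j/\zeta$ gives
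$$b_n\le\sum_j(1-\lambda_j)\log\frac1{\eta\zeta}+O(1),$$
so $\beta\le G(\Sigma)$.

**Step 4: central limit theorem.** The sum of $\xi_j$ over the live period equals the final value of $R_j$ minus a rounding martingale. Its second moment is $O(\eta^{-2}+n\zeta^2)=o(n)$.

By (12), the coordinates of the block sums outside their live periods form bounded vector martingale differences. We compute their predictable covariation. For fixed $u$, the conditional law of the next $u$ blocks is within $O(u\eta)$ of the base law. Under the base law, the average of $\bar A$ over $u$ block starts is within $O(u^{-1/2})$ of $I$ in $L^1$, uniformly in the initial state.

Letting $n\to\infty$ and then $u\to\infty$, the predictable covariation divided by $n$ converges in $L^1$ to $\operatorname{diag}(\lambda_j)$. The martingale central limit theorem gives $S_n/\sqrt n\Rightarrow\mathcal N(0,\Sigma)$, and the second moments converge. Part (i) then forces $\beta=G(\Sigma)$. ∎

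### B.4 Proof of Theorem 3.4

We use the notation of Appendix A and write $(N)_i=N(N-1)\cdots(N-i+1)$.

**Step 1: $\phi$ spreads small tuples.** We show that for distinct $x_1,\dots,x_i$ with $i\le r$, and any $y_1,\dots,y_i$,
$$\mathbb P(\phi(x_a)=y_a\text{ for all }a)\le2/(N)_i.\tag{13}$$
Independent rounds induce a Markov chain on ordered $i$-tuples of distinct states. It is symmetric because rounds are involutions. Its holding probability is at least $1-\kappa r\ge\frac12$.

Let $e$ be an edge that meets the tuple. By pairwise independence, the probability that $e$ is marked, while no other edge meeting $e$ or the tuple is marked, is at least
$$\kappa q(e)\big(1-\kappa(r+2)\big)\ge\kappa q(e)/2.$$
So the off-diagonal transition probabilities are at least $\kappa/2$ times the rates of the $i$-particle interchange process. That process is a projection of the full interchange process, and its gap is at least $1/\tau$.

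By comparison of Dirichlet forms, all nontrivial eigenvalues of the tuple chain lie in $[0,1-\kappa/(2\tau)]$. After $R$ rounds, each transition probability is within $2^{-rd-1}$ of $1/(N)_i$. Tracking the tuple takes at most $2^{rd}$ states, so Nisan's generator adds an error of at most $2^{-rd-1}$. Since $(N)_i\le2^{rd}$, this proves (13).

**Step 2: two estimates for a splice.** Fix $i\le r$ disjoint pairs $\{x_a,y_a\}$. If $\iota$ swaps them all, then in each pair one member is selected and is mapped by $\phi$ to the other. Using (13) and $(N)_i\ge(N/\mathrm e)^i$,
$$\mathbb P(\iota(x_a)=y_a\text{ for all }a)\le2^ip^i\cdot\frac2{(N)_i}\le2(2NL)^{-i}.\tag{14}$$

Next fix a set $E$ with $L/2<|E|\le L$. Given $\phi$, consider each $x\in E$ with $\phi(x)\ne x$. Take the event that $x$ is the only selected state in $E\cup\{\phi(x),\phi^{-1}(x)\}$. These events are disjoint, and each has probability at least $p(1-(L+1)p)\ge p/2$. By (13), the expected number of such $x$ is at least $|E|(1-2/N)\ge L/4$. Therefore
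$$\mathbb P(E\text{ contains an active state})\ge1/128.\tag{15}$$

**Step 3: a splice creates few short cycles.** Fix any permutation $\sigma$ and an independent splice $\iota$ at scale $L$.

A *chain* of size $i$ is a sequence $(x_1,y_1),\dots,(x_i,y_i)$ of distinct transpositions of $\iota$, each given an orientation, such that $x_{a+1}=\sigma^{l_a}(y_a)$ with $1\le l_a\le L$ for $a<i$. It is *closed* if also $x_1=\sigma^{l_i}(y_i)$ with $1\le l_i\le L$. Call a transposition *bad* if it begins a closed chain, and let $b$ be the number of bad transpositions.

There are at most $(NL)^i$ candidates for a closed chain of size $i$. By (14), for $i\le r$ the expected number of such chains is at most $2^{1-i}$. Similarly, the probability that any chain of size $r$ exists is at most $2N2^{-r}\le1/N$. Since $b\le N$ always,
$$\mathbb Eb\le\sum_{i\ge1}2^{1-i}+1=3.$$

Now multiply $\sigma$ by the transpositions of $\iota$ one at a time. Each either merges two cycles or splits one. We claim that a split creating a cycle of length at most $L$ is caused by a bad transposition.

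Let $(x\ y)$ cause such a split, and let $\iota'$ be the product of the earlier transpositions. After exchanging names if needed, $x$ is reached from $y$ in at most $L$ iterations of $\iota'\sigma$. This gives a walk from $y$ to $x$ made of at most $L$ forward $\sigma$-steps and some transpositions of $\iota'$. Erase its loops.

The resulting simple path uses no transposition twice. It uses no two transpositions consecutively, because they are disjoint. It starts and ends with a $\sigma$-step, because $\iota'$ fixes $x$ and $y$. Together with $(x,y)$, it forms a closed chain. This proves the claim.

**Step 4: $\sigma$ has few cycles.** Let $a_L(\sigma)$ count the cycles of length at most $L$, with $a_{1/2}=0$. A merge never increases $a_{L/2}$ or $a_L$. A split increases either by at most two, and only when it is bad. Hence
$$\mathbb E\,a_{L/2}(\iota\sigma)\le a_{L/2}(\sigma)+6.\tag{16}$$

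Let $t$ count the cycles of $\sigma$ with length in $(L/2,L]$ that contain an active state. The first transposition touching such a cycle either splits it, and is then bad, or merges it and lowers $a_L$ by at least one. One split accounts for one such cycle, and one merge for at most two. Thus
$$a_L(\iota\sigma)\le a_L(\sigma)-\tfrac12(t-b)+2b.$$
By (15),
$$\mathbb E\,a_L(\iota\sigma)\le a_L(\sigma)-\frac{a_L(\sigma)-a_{L/2}(\sigma)}{256}+8.\tag{17}$$

Let $A_L$ be the expectation of $a_L$ at the end of scale $L$, with $A_{1/2}=0$. By (16), $\mathbb Ea_{L/2}\le A_{L/2}+1536d$ throughout scale $L$. Iterating (17) over the $256d$ splices gives
$$A_L\le N\mathrm e^{-d}+A_{L/2}+1536d+2048.$$
There are $d+1$ scales and $N\le2^d$. So the final permutation has $O(d^2)$ cycles in expectation.

**Step 5: cost of finding the leaders.** The test at $x$ continues beyond radius $u$ only if its cycle has length greater than $u$ and $x$ is the smallest state within distance $u$ along it. Two such states on one cycle are more than $u$ apart, so there are at most $N/u$ of them in total. Summing over dyadic radii, testing every state once takes $O(Nd)$ evaluations.

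Given the past, a draw equals each state with probability between $1/(2N)$ and $2/N$. The tests in one attempt therefore take $O(md)$ evaluations in expectation. By Step 4 and Markov's inequality, an attempt aborts with probability at most $\frac12$ if $C$ is large.

Put $\delta=1/(5n^2)$. A full sequence of $m$ draws misses some state with probability at most $N\mathrm e^{-m/(2N)}\le\delta$. There are three ways to fail.

- All attempts abort. This has probability at most $\delta$.
- An attempt finishes but misses a leader. This has probability at most $2\delta$, since the expected number of attempts is at most two.
- One of the two listings misses a leader. This has probability at most $2\delta$.

Hence, with probability at least $1-n^{-2}$, both listings contain every state exactly once.

**Step 6: error and resources.** The abort rule lets us take $T_0=N\tau\operatorname{poly}(d)\log^2n$. If $T_0\ge n$, the error bound is trivial.

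Otherwise, on the event of Step 5, $Z=\sum_xw(x)$. The holding times $n_x$ then sum to $n'=n-T_0$ and satisfy $|n_x-n'\pi(x)|\le1$. Exactly $T_0$ other samples remain, so
$$\|\hat\pi_n-\pi\|\le\frac{T_0+N}{n}.$$

The sampler stores $O(d^2)$ seeds of $\operatorname{poly}(d)$ bits, $O(d^2)$ leaders with one flag each, and a bounded number of counters of $O(d+\log n)$ bits. Its remaining workspace is $\operatorname{poly}(d)$. Each step is a hold, a lazy $q$-step or half of a round, so it scans at most one neighbor list at the stated cost. ∎
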